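\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\per}{\operatorname{per}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Deciding whether a symmetric tensor of order three or four\\ has a Gurau spectral density is \#P-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

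\maketitle

\begin{abstract}
Jerdee, Kunisky, and Moore (2026) found a real symmetric tensor for which the coefficients of Gurau's resolvent trace are not the moments of a probability measure. We ask whether one can tell which tensors do have such a ``spectral density.'' For tensors of order 3 or 4, we show that this problem is coNP-hard even for polynomially bounded integer entries, and \#P-hard under Turing reductions for rational entries written in binary. For every fixed order $p \geq 3$, it is NP-hard to distinguish tensors whose resolvent trace has a non-real pole from tensors whose resolvent trace is the Stieltjes transform of a probability measure. The proofs rest on an exact criterion of Lee--Yang type for the existence of the spectral density of a positive definite tensor of order 4.
\end{abstract}

\section{Introduction}

For a real symmetric $N \times N$ matrix $X$, the numbers $\frac1N \mathrm{Tr}(X^k)$ are the moments of a probability measure, whose Stieltjes transform is the normalized trace of the resolvent. Gurau \cite{Gurau} extended both the traces of powers and the resolvent trace to symmetric tensors $T \in \Sym^p(\RR^N)$. He defined a function $R_T$ on $\CC \setminus \RR$ with a formal expansion
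\begin{equation}\label{eq:expansion}
R_T(z) = \sum_{k \geq 0} z^{-k-1} \frac1N \sI_k(T),
\end{equation}
where the $\sI_k$ are orthogonally invariant polynomials (see Section~\ref{sec:resolvent}). Following \cite{JKM}, a \emph{Gurau spectral density} of $T$ is a probability measure $\gamma_T$ on $\RR$ such that
\begin{equation}\label{eq:moments}
\int x^k \, d\gamma_T(x) = \frac1N \sI_k(T) \quad \text{for all } k \geq 0.
\end{equation}

For Wigner tensors, the right-hand sides converge to the moments of an analog of the semicircle law \cite{Gurau,Bonnin}, and Bonnin \cite{Bonnin} asked whether $R_T$ is always the Stieltjes transform of a probability measure. Jerdee, Kunisky, and Moore \cite{JKM} gave a tensor $T \in \Sym^3(\RR^{27})$ with $\sI_4(T) < 0$, which therefore has no spectral density.

Their example makes having a spectral density a non-trivial property of a tensor, and so raises a question with no counterpart for matrices: \emph{can one tell which tensors have it?} One might hope for a checkable sufficient condition that covers all such tensors, or at least that failure always has a short explanation like $\sI_4(T) < 0$. We have not found this question in the literature. We show that, under standard complexity assumptions, both hopes are false.

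\begin{theorem}\label{thm:np}
Fix $p \geq 3$. There is a polynomial time algorithm that takes a graph $\sG$ and an integer $k$ and outputs $T \in \Sym^p(\RR^N)$, with integer entries of magnitude $N^{O(1)}$, such that:
\begin{enumerate}
\item[(a)] If $\sG$ has no independent set of size $k$, then $R_T$ is the Stieltjes transform of a probability measure satisfying \eqref{eq:moments}.
\item[(b)] If $\sG$ has an independent set of size $k$, then $R_T$ has a pole in $\CC \setminus \RR$. If moreover $p \in \{3,4\}$, then no probability measure satisfies \eqref{eq:moments}.
\end{enumerate}
\end{theorem}

\noindent
Thus for $p \in \{3,4\}$ it is strongly coNP-hard to decide whether $\gamma_T$ exists, and for all $p \geq 3$ the same holds for Bonnin's formulation. If we allow entries with polynomially many digits, then the problem is at least as hard as computing the permanent.

\begin{theorem}\label{thm:sharp}
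Fix $p \in \{3,4\}$. Deciding whether $T \in \Sym^p(\RR^N)$, with rational entries written in binary, has a Gurau spectral density is \#P-hard under polynomial time Turing reductions.
\end{theorem}

\noindent
By Toda's theorem \cite{Toda}, neither the existence nor the non-existence of $\gamma_T$ always has a certificate checkable in polynomial time, unless the polynomial hierarchy collapses. We do not know whether the problem is decidable at all. The restriction to $p \leq 4$ in statements about \eqref{eq:moments} arises because that is the range in which we can recover $R_T$ from the moments.

The closest earlier hardness results that we know concern non-negativity of polynomials \cite{MK} and eigenvalues, norms, and ranks of tensors \cite{HL,Majumdar}. Like \cite{HL}, we start from the Motzkin--Straus theorem \cite{MS}. Those problems are described by finitely many polynomial conditions, while \eqref{eq:moments} imposes infinitely many. Our main difficulty is to verify all of these for a tensor that encodes an arbitrary graph. We do so with the following criterion, in the spirit of the theory of partition function zeros of Yang and Lee \cite{YL}.

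\begin{theorem}\label{thm:criterion}
Suppose that $T \in \Sym^4(\RR^N)$ has $F(x) = \langle T, x^{\otimes 4} \rangle > 0$ for all real $x \neq 0$. Then $T$ has a Gurau spectral density if and only if the entire function
\[ u \longmapsto \int_{\RR^N} \exp\left(-u\|x\|^2 - \tfrac12 F(x)\right) dx \]
has no zeros with $\Re u \geq 0$, and its argument at $u = i\omega$ is a non-increasing function of $\omega \in \RR$.
\end{theorem}

\begin{remark}[Signed measures]
It is suggested in \cite{JKM} that $\gamma_T$ might be allowed to be a signed measure, since \eqref{eq:moments} then always has a solution. In case (b) of Theorem~\ref{thm:np}, no finite signed measure on $\RR$ can have Stieltjes transform $R_T$. This case also shows that $R_T$, which is described as analytic on $\CC \setminus \RR$ in \cite{Gurau,Bonnin}, is in general only meromorphic there.
\end{remark}

\section{Background}

We recall the definition of $R_T$, explain how to build tensors of any order from quartic forms, and then study the quartic form $\|x\|^4$, to which all others will be compared. Throughout, $g$ is a standard Gaussian vector of the appropriate dimension.

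\subsection{Gurau's resolvent trace}\label{sec:resolvent}

Write $f_T(x) = \langle T, x^{\otimes p} \rangle$. For imaginary $z \neq 0$, set
\begin{equation}\label{eq:ZR}
Z_T(z) = \EE \exp\left(\frac{f_T(g)}{pz}\right), \qquad R_T(z) = \frac1z - \frac pN \frac{Z_T'(z)}{Z_T(z)}.
\end{equation}
As shown in \cite{Gurau}, $Z_T$ continues analytically to $\Im z > 0$ by rotating the contour of integration:
\begin{equation}\label{eq:rotate}
Z_T(z) = \frac{e^{iN\phi}}{(2\pi)^{N/2}} \int_{\RR^N} \exp\left(-e^{2i\phi}\frac{\|x\|^2}{2} - \frac{i f_T(x)}{p|z|}\right) dx, \qquad \phi = \frac{\arg z - \pi/2}{p}.
\end{equation}
It continues to $\Im z < 0$ by conjugation. The poles of $R_T$ in $\CC \setminus \RR$ are exactly the zeros of $Z_T$. We use the description of the coefficients in \eqref{eq:expansion} by cumulants given in \cite{JKM}:
\begin{equation}\label{eq:cumulants}
\sI_0(T) = N, \qquad \sI_k(T) = \frac{\kappa_k(f_T(g))}{p^{k-1}(k-1)!} \quad \text{for } k \geq 1.
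\end{equation}
The next statement is an application of the Watson--Nevanlinna uniqueness argument \cite{Sokal}.

\begin{proposition}\label{prop:unique}
If $p \in \{3,4\}$ and a probability measure $\gamma$ satisfies \eqref{eq:moments}, then $R_T$ equals the Stieltjes transform $S(z) = \int (z-x)^{-1} d\gamma(x)$.
\end{proposition}

\begin{proof}
Consider the analytic functions $D$ on $\Im z > 2$ for which there are constants $C, c_0, c_1, \dots$ with
\[ \Big| D(z) - \sum_{j<k} c_j z^{-j} \Big| \leq C^{k+1} k! \, |z|^{-k} \quad \text{for all } k \geq 0. \]
They form an algebra. In \eqref{eq:rotate} we have $\cos 2\phi \geq \frac12$, and the second term of the exponent is imaginary. Expanding in that term gives a $k$th remainder of at most $C^{k+1} |z|^{-k}\Gamma(\frac{pk+N}{2})/k!$ on all of $\Im z > 0$. Since $p \leq 4$, $Z_T$ belongs to the algebra, and so does $Z_T'$ by Cauchy's estimate.

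The formal series \eqref{eq:expansion} is a quotient of series whose coefficients are bounded by $C^{k+1}k!$, so its coefficients obey a bound of the same form. Hence $\int |x|^k d\gamma \leq C^{k+1}k!$, using Cauchy--Schwarz for odd $k$. The remainder after $k$ terms of the expansion of $S$ is $z^{-k}\int x^k (z-x)^{-1} d\gamma$, so $S$ also belongs to the algebra.

Now $D = z^{-1}Z_T - \frac pN Z_T' - S Z_T$ has all $c_j = 0$. Optimizing over $k$ gives $|D(z)| \leq C e^{-c|z|}$ for some $c > 0$. A non-zero bounded analytic function on this half-plane has $\int \log|D(x+3i)| \, (1+x^2)^{-1}dx > -\infty$, so $D = 0$.
\end{proof}

\subsection{Gamma convolutions and tensors built from quartic forms}

For a non-negative form $V$, write $L_V(s) = \EE e^{-sV(g)}$ for $\Re s \geq 0$. A non-negative random variable is a \emph{generalized gamma convolution} (GGC) in the sense of Thorin if its Laplace transform is
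\begin{equation}\label{eq:ggc}
\exp\left(-cs - \int_{(0,\infty)} \log(1+sx) \, d\tau(x)\right)
\end{equation}
for some $c \geq 0$ and some positive measure $\tau$; see \cite{Bon92}. Gamma random variables are examples. For $p \geq 5$ only, we will use Bondesson's theorem that the product of two independent GGCs is a GGC \cite{Bon15}.

\begin{definition}\label{def:tensor}
Let $F$ be a positive definite quartic form and let $M \geq 1$. Let $j = \lfloor (p-3)/2 \rfloor$, and set $X = \prod_{i=1}^j (\|w_i\|^2/M)$ for new variables $w_i \in \RR^M$, so that $X = 1$ when $p \in \{3,4\}$. Define a tensor $T = T_p(F)$ of order $p$ and a non-negative form $V$ as follows.
\begin{itemize}
\item For even $p$, let $f_T = V = FX$.
\item For odd $p$, suppose that $F = \sum_i q_i^2$ is given as a sum of squares of quadratic forms. Let $f_T = X\sum_i t_i q_i$ for new variables $t_i$, and let $V = FX^2$. We also pad $T$ with as many unused coordinates as $V$ has variables.
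\end{itemize}
\end{definition}

Our forms $F$ will be non-negative rational combinations of squares of integral quadratic forms. A weight $P/Q$ equals $PQ/Q^2$, and the binary expansion of $PQ$ writes it as a sum of $O(\log (2PQ))$ integer squares. So the $q_i$ may be taken rational, and $T_p(F)$ is computable in time polynomial in $M$ and the size of the given combination.

\begin{proposition}\label{prop:transfer}
In the setting of Definition~\ref{def:tensor}, if $V(g)$ is a GGC, then $R_T$ is the Stieltjes transform of a probability measure satisfying \eqref{eq:moments}. If $L_V$ has a zero with $\Re s > 0$, then $R_T$ has a non-real pole.
\end{proposition}

\begin{proof}
For imaginary $z$, integrating out the $t_i$ when $p$ is odd, we have
\begin{equation}\label{eq:ZL}
Z_T(z) = L_V\left(-\frac{1}{pz}\right) \text{ for even } p, \qquad Z_T(z) = L_V\left(-\frac{1}{2p^2z^2}\right) \text{ for odd } p.
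\end{equation}
By analytic continuation, this holds for all non-real $z$ at which $L_V$ is evaluated in the right half-plane. Zeros of $L_V$ are not real, so the second claim follows.

For the first claim, let $V$ have $N_0$ variables. Restricting to the ball of radius $s^{-1/\deg V}$ gives $L_V(s) = \Omega(s^{-N_0/\deg V})$ as $s \to \infty$. So in \eqref{eq:ggc} we have $c = 0$, and $\tau$ has mass at most $N_0/\deg V$. Differentiating as $s \downarrow 0$ shows that $\tau$ has all moments. By \eqref{eq:ZL},
\[ Z_T(z) = \exp\left(-\int \log(1 - x/z) \, d\nu(x)\right). \]
Here $\nu$ is the image of $\tau$ under $x \mapsto x/p$ for even $p$, and the sum of its images under $x \mapsto \pm\sqrt{x/2}/p$ for odd $p$. In the odd case $\deg V = 2p-2$ and $N \geq 2N_0$. So in both cases the mass $|\nu|$ is at most $N/p$, and
\[ \gamma = \frac pN \nu + \left(1 - \frac pN |\nu|\right)\delta_0 \]
is a probability measure. Its Stieltjes transform is $R_T$ by \eqref{eq:ZR}. Finally, $\kappa_k(f_T(g)) = p^k (k-1)! \int x^k d\nu$, which gives \eqref{eq:moments} by \eqref{eq:cumulants}.
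\end{proof}

\subsection{The radial quartic}

Let $\HH = \{u \in \CC : \Re u \geq 0\}$. For $a > 0$, define
\[ \Phi_a(u) = \int_0^\infty r^{a-1} e^{-ur - r^2/2} dr, \quad \Lambda_a(u) = \frac{u^a \Phi_a(u)}{\Gamma(a)}, \quad G_a = -\frac{\Phi_a'}{\Phi_a}, \quad \rho_a(\omega) = \Re G_a(i\omega). \]
For $F = \|x\|^4$ in $2a$ variables and $u > 0$, we have $\Lambda_a(u) = L_F(1/(8u^2))$. We also have $\Phi_a' = -\Phi_{a+1}$, and integration by parts gives $a\Phi_a = u\Phi_{a+1} + \Phi_{a+2}$. Hence
\begin{equation}\label{eq:ode}
\Phi_a'' = u\Phi_a' + a\Phi_a, \qquad G_a = \frac{a}{u + G_{a+1}}, \qquad \frac{u\Lambda_a'}{\Lambda_a} = a - uG_a = G_aG_{a+1}.
\end{equation}
These are classical functions. Up to normalization, $\rho_a$ is the weight of the associated Hermite polynomials found by Askey and Wimp \cite{AW}. We prove what we need about them, since the sharp constant in the next bound is essential later.

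\begin{proposition}\label{prop:radial}
On $\HH$ we have $\Phi_a \neq 0$ and $|G_a| < \sqrt a$. For real $\omega$,
\begin{equation}\label{eq:rho}
\rho_a(\omega) = G_a(0) \, e^{-\omega^2/2} \left|\frac{\Phi_a(0)}{\Phi_a(i\omega)}\right|^2 \geq \frac{a}{\sqrt{a+1}} \, e^{-\omega^2/2}.
\end{equation}
For $u \in \HH$ with $|u| \geq 2\sqrt{a+2}$, we have $|u\Lambda_a'/\Lambda_a| \leq 4(a+1)^2/|u|^2$. Moreover, $\Lambda_a(u) \to 1$ as $u \to \infty$ in $\HH$.
\end{proposition}

\begin{proof}
By the differential equation, the derivative of $a|\Phi_a|^2 - |\Phi_a'|^2$ with respect to $\Re u$ is $-2\Re(u)|\Phi_a'|^2$. Both $\Phi_a$ and $\Phi_a'$ tend to zero as $\Re u \to \infty$. Thus $a|\Phi_a|^2 > |\Phi_a'|^2$ on $\HH$, which is the first claim.

The function $\psi(\omega) = \Phi_a(i\omega)$ solves $\psi'' + \omega\psi' + a\psi = 0$. So the Wronskian $\Im(\overline\psi \psi') = -|\psi|^2\rho_a$ is a multiple of $e^{-\omega^2/2}$. This gives \eqref{eq:rho}, where the inequality uses $|\Phi_a(i\omega)| \leq \Phi_a(0)$ and $G_a(0) = a/G_{a+1}(0)$.

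For $|u| \geq 2\sqrt{a+2}$, the recursion in \eqref{eq:ode} bounds $|G_a|$ and $|G_{a+1}|$ by $2(a+1)/|u|$, which gives the bound on $u\Lambda_a'/\Lambda_a$. The limit of $\Lambda_a$ is clear along the real axis, and follows in general by integrating this bound along circular arcs.
\end{proof}

\section{Positive definite quartics: Proof of Theorem~\ref{thm:criterion}}\label{sec:quartics}

Let $F$ be a positive definite quartic form on $\RR^d$, and let $a = d/2$. Then $F(g) = \|g\|^4 W$, where $W = F(g/\|g\|)$ is independent of $\|g\|$. Define
\[ \Phi_F(u) = \EE\big[W^{-a/2}\Phi_a(u/\sqrt W)\big], \qquad \Lambda_F(u) = \frac{u^a\Phi_F(u)}{\Gamma(a)} = \EE \Lambda_a(u/\sqrt W), \]
and set $G_F = -\Phi_F'/\Phi_F$ and
\[ \rho_F(\omega) = \Re G_F(i\omega) = -\frac{d}{d\omega}\arg\Phi_F(i\omega). \]
The function $\rho_F$ is even. By polar coordinates, $\Phi_F$ is a positive multiple of the integral in Theorem~\ref{thm:criterion}. For $u > 0$ we have $\Lambda_F(u) = L_F(1/(8u^2))$. By Proposition~\ref{prop:radial},
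\begin{equation}\label{eq:infinity}
\Lambda_F(u) \to 1 \quad \text{and} \quad uG_F(u) \to a \qquad \text{as } u \to \infty \text{ in } \HH,
\end{equation}
uniformly over $F$ in bounded sets. Writing $\oplus$ for the sum of forms in disjoint sets of variables, $\Phi_{F_1 \oplus F_2}$ is a positive multiple of $\Phi_{F_1}\Phi_{F_2}$. Thus, for $K > 0$,
\begin{equation}\label{eq:additive}
\rho_{F_1 \oplus F_2} = \rho_{F_1} + \rho_{F_2}, \qquad \rho_{K^2F}(\omega) = K^{-1}\rho_F(\omega/K).
\end{equation}

\begin{definition}
We call $F$ \emph{zero-free} if $\Phi_F \neq 0$ on $\HH$, and \emph{admissible} if in addition $\rho_F \geq 0$.
\end{definition}

Theorem~\ref{thm:criterion} is the case $p = 4$ of the following.

\begin{proposition}\label{prop:criterion}
If $F$ is admissible, then $F(g)$ is a GGC. For $p \in \{3,4\}$, the tensor $T_p(F)$ has a Gurau spectral density if and only if $F$ is admissible.
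\end{proposition}

\begin{proof}
Suppose that $F$ is admissible. Then $G_F$ is bounded on $\HH$, and the Poisson formula gives $G_F(u) = \frac1\pi\int \frac{u}{u^2+\omega^2}\rho_F(\omega)\,d\omega$ for $u > 0$. By \eqref{eq:infinity} and monotone convergence, $\frac1\pi\int\rho_F = a$. Therefore
\[ \frac{u\Lambda_F'(u)}{\Lambda_F(u)} = a - uG_F(u) = \frac1\pi\int\frac{\omega^2}{u^2+\omega^2}\rho_F(\omega)\,d\omega. \]
Integrating against $du/u$ gives $-\log L_F(s) = \frac{1}{2\pi}\int\log(1+8\omega^2s)\rho_F(\omega)\,d\omega$. So $F(g)$ is a GGC, and Proposition~\ref{prop:transfer} provides the spectral density.

Conversely, suppose that $T = T_p(F)$ has a spectral density. By Proposition~\ref{prop:unique}, $R_T$ has no non-real poles, and $\Im R_T \leq 0$ on $\Im z > 0$. On that half-plane, \eqref{eq:ZL} gives $Z_T(z) = \Lambda_F(u)$, where $u = \sqrt{-z/2}$ for $p = 4$ and $u = -\frac32 iz$ for $p = 3$. Since $\Phi_F$ is positive on $[0,\infty)$ and commutes with conjugation, it has no zeros with $\Re u > 0$.

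A point $z = x > 0$ corresponds to $u = -i\omega(x)$, where $\omega(x)$ increases from $0$ to $\infty$. A zero of $\Phi_F$ there would give $R_T$ a pole at $x$ with negative residue, contradicting $\Im R_T \leq 0$. So $F$ is zero-free. Finally, $0 \geq \Im R_T(x+i0) = -\frac pN \omega'(x)\rho_F(\omega(x))$, so $\rho_F \geq 0$.
\end{proof}

We give two tools for checking admissibility. The first says that $\rho_F$ is always positive far from the origin.

\begin{proposition}\label{prop:tail}
If $|\omega| \geq 30d\sqrt{\max W}$, then $\Phi_F(i\omega) \neq 0$ and $\rho_F(\omega) > 0$.
\end{proposition}

\begin{proof}
For $\omega \geq 30d \geq 20(a+1)$, write $\Lambda_a(i\omega) = Ae^{i\vartheta} = P + iQ$, where $A > 0$ and $\vartheta \to 0$ as $\omega \to \infty$. Then $\vartheta' = -\rho_a$, and Proposition~\ref{prop:radial} bounds both $\omega|A'/A|$ and $\omega\rho_a$ by $\frac{1}{100}$. By \eqref{eq:rho}, $\rho_a$ is a positive multiple of $\omega^{2a}e^{-\omega^2/2}A^{-2}$, so $\rho_a' \leq -\rho_a$. It follows that $0 < \vartheta \leq \rho_a \leq \frac{1}{100}$. Hence $P, Q > 0$, and
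\[ \frac{\omega P'}{P} = \frac{\omega A'}{A} + \omega\rho_a\tan\vartheta > -1, \qquad \frac{\omega Q'}{Q} = \frac{\omega A'}{A} - \omega\rho_a\cot\vartheta < -1. \]
The inequalities $P > 0$, $Q > 0$, $\omega P' > -P$, and $\omega Q' < -Q$ are preserved by rescaling $\omega$ and by averaging. So, for $\omega \geq 30d\sqrt{\max W}$, they hold for the real and imaginary parts of $\Lambda_F(i\omega)$. They imply that its argument has negative derivative.
\end{proof}

The second deduces zero-freeness from an estimate on the real random variable $W$.

\begin{proposition}\label{prop:zerofree}
Suppose that $\EE \exp(\frac{d+1}{4}|\log W|) \leq \frac32$. Then $F$ is zero-free, and on $\HH$ we have $|G_F| \leq 3\sqrt{a/\min W}$ and $|G_F'| = O(d/\min W)$. There is also an absolute constant $C$ such that, if $\max|W-1| \leq e^{-Cd^2}$, then this hypothesis holds and $F$ is admissible.
\end{proposition}

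\begin{proof}
For $u \in \HH$ and $w > 0$, let $J_u(w) = w^{-a/2}\Phi_a(u/\sqrt w)/\Phi_a(u)$, which equals $\Lambda_a(u/\sqrt w)/\Lambda_a(u)$ when $u \neq 0$. We have $|u\Lambda_a'/\Lambda_a| = |G_aG_{a+1}| \leq a + \frac12$. Integrating along a ray gives
\begin{equation}\label{eq:lipschitz}
|\log J_u(w)| \leq \frac{d+1}{4}|\log w|.
\end{equation}
Thus $\EE|J_u(W) - 1| \leq \frac12$. Since $\Phi_F(u) = \Phi_a(u)\,\EE J_u(W)$, the form $F$ is zero-free. Also,
\begin{equation}\label{eq:GF}
G_F(u) = \frac{\EE\big[W^{-1/2}G_a(u/\sqrt W)\,J_u(W)\big]}{\EE J_u(W)},
\end{equation}
which gives the bound on $G_F$. The same formula with $W^{-1}G_aG_{a+1}$ in place of $W^{-1/2}G_a$ computes $\Phi_F''/\Phi_F$. This gives the bound on $G_F' = G_F^2 - \Phi_F''/\Phi_F$, and in particular $|G_a'| = O(d)$.

For the last claim, the hypothesis clearly holds when $C$ is large. By \eqref{eq:GF}, $|G_F - G_a| = O(d^2\max|W-1|)$ for $u \in \HH$ with $|u| \leq 60d$. So for large $C$, \eqref{eq:rho} gives $\rho_F > 0$ on $[-60d,60d]$. Proposition~\ref{prop:tail} covers the remaining $\omega$.
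\end{proof}

\section{Construction from independent sets: Proof of Theorem~\ref{thm:np}}

We first describe the idea. Suppose that $W$ takes an atypical value $w$ with probability about $\Pi^{d/4}$. Proposition~\ref{prop:zerofree} tolerates this as long as $\Pi < w < 1/\Pi$. On the other hand, $\Phi_F(0)$ is proportional to $\EE W^{-d/4}$. So if $w < \Pi$, the atypical value dominates $\Phi_F(u)$ for small $u$, and typical values take over abruptly as $u$ grows. Such a first order phase transition forces complex zeros. Because these two thresholds agree, we can make the outcome depend on a small change in the minimum of a quartic form in a few of the variables.

In this section, $c$ and $C$ are positive constants that may change from line to line. Asymptotic notation refers to $n \to \infty$, where $n$ is the number of vertices of $\sG$, and is uniform in $\sG$ and $k$.

\subsection{The construction}

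For $(b,v)$ in the rectangle $[0,1] \times [-\frac13,1]$, write $\sigma = 1-b$ and define
\begin{align*}
\chi(v) &= \sqrt{(1+3v)(1-v)^3}, \qquad \Pi = \sigma^2\chi(v), \\
W_h &= \sigma^2 + 2(1+4v)\sigma b + hb^2 = 1 + 8v\sigma b + (h-1)b^2.
\end{align*}
Since $(1+3v)(1-v) \leq (1+v)^2$, we have $\chi(v) \leq 1-v^2$ and $\Pi \leq e^{-2b-v^2}$. The threshold value of $h$ is the algebraic number
\[ h_* = \max_{-1/3 \leq v \leq -1/4} \frac{(1+4v)^2}{1-\chi(v)}. \]
The ratio equals $\frac19$ at $v = -\frac13$, where $\chi$ has a square root zero, so $h_* > \frac19$. On this interval $\chi \leq \chi(-\frac14) < \frac34$, so $h_* < \frac49$. We abbreviate $W_* = W_{h_*}$. It is positive on the rectangle, because $W_* \geq (\sigma - b/3)^2 + (h_* - \frac19)b^2$.

\begin{proposition}\label{prop:landscape}
The following hold on the rectangle.
\begin{enumerate}
\item[(i)] $\Pi W_1 < 1$, except at $(0,0)$.
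\item[(ii)] $\Pi \leq W_*$. Equality holds exactly at $(0,0)$ and on a non-empty set of interior points, at each of which $W_* < \frac34$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\sigma^2(1+2b) \leq 1$, with equality only at $b = 0$. This proves (i) for $v \leq \frac14$. For $v > \frac14$, it gives $\sigma^2W_1 \leq 1 + (8v-2)b\sigma^3 \leq 1 + (v - \frac14)$, since $b\sigma^3 \leq \frac18$. Then $\Pi W_1 < e^{v-1/4-v^2} \leq 1$.

For (ii), write $W_* - \Pi = (1-\chi)\sigma^2 + 2(1+4v)\sigma b + h_*b^2$. For $v \geq -\frac14$ all three terms are non-negative, and they vanish together only at $(0,0)$. For $v < -\frac14$, this quadratic form in $(\sigma,b)$ is positive semidefinite by the definition of $h_*$. It vanishes exactly when $v$ attains the maximum defining $h_*$ and $b/\sigma = -(1+4v)/h_*$. Such points are interior, and at them $W_* = \Pi < \frac34$.
\end{proof}

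We may assume that $2 \leq k \leq n$, and also that $n$ is large, by adding vertices adjacent to all others. The Motzkin--Straus theorem \cite{MS} states that the minimum of
\[ Q(x) = \sum_{i=1}^n x_i^4 + 2\sum_{\{i,j\} \in E(\sG)} x_i^2x_j^2 \]
on the unit sphere is $1/\alpha(\sG)$, where $\alpha(\sG)$ is the independence number. Its maximum there is $1$. Let $\delta = n^{-4}$, and compute an integer multiple $h_0$ of $\delta$ with $h_0 + \frac{1}{nk} \in [h_* - 3\delta, h_* - \delta]$. Put $H(x) = h_0\|x\|^4 + Q(x)/n$. On the unit sphere $|H - h_*| \leq 2/n$, and
\begin{equation}\label{eq:gap}
\min H \geq h_* + \delta \text{ if } \alpha(\sG) < k, \qquad \min H \leq h_* - \delta \text{ if } \alpha(\sG) \geq k.
\end{equation}

Let $m = n^{24}$ and $d = n + 4m$. For $x \in \RR^n$, $y \in \RR^m$, $y' \in \RR^{3m}$, and $r \in \RR^{n^{37}}$, define
\begin{align*}
F &= \Big(\|y\|^2 + \|y'\|^2 - \frac13\|x\|^2\Big)^2 + \frac{32}{3}\|x\|^2\|y\|^2 + \Big(h_0 - \frac19\Big)\|x\|^4 + \frac1n Q(x), \\
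\widehat F &= F \oplus (60d)^2\sum_i r_i^4.
\end{align*}
For large $n$ we have $h_0 > \frac19$, so these forms are positive definite and are non-negative combinations of squares. The algorithm outputs $T_p(\widehat F)$ with $M = n^{75}$, multiplied by a common denominator of its entries. This denominator, the entries, and the dimension are all $n^{O(1)}$. Rescaling $T$ affects neither conclusion of Theorem~\ref{thm:np}.

\subsection{Estimates common to both cases}

Let $W$ and $a = d/2$ be associated with $F$ as in Section~\ref{sec:quartics}. Parametrize a uniformly random unit vector $(x,y,y')$ by
\[ \|x\|^2 = b, \qquad \|y\|^2 = \sigma\,\frac{1+3v}{4}, \qquad \xi = \frac{x}{\|x\|}. \]
Substituting gives $W = W_{H(\xi)}(b,v)$. In particular, $|W - W_*| \leq 2/n$ and $c \leq W \leq W_1 \leq 3$.

The variables $b$, $v$, and $\xi$ are independent, with $b \sim \mathrm{Beta}(\frac n2, 2m)$, $\frac{1+3v}{4} \sim \mathrm{Beta}(\frac m2, \frac{3m}{2})$, and $\xi$ uniform on the sphere. By Stirling's formula, the density of $(b,v)$ is
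\begin{equation}\label{eq:density}
C_n \, b^{n/2-1}\sigma^3(1-v)^2 \, \Pi^{m-2}, \qquad |\log C_n| = O(n\log n).
\end{equation}
So, for any event $\sE$, any function $\Psi(b,v,\xi) \in [c,C]$, and any exponent $\ell = m + O(n)$,
\begin{equation}\label{eq:laplace}
\EE[\Psi^\ell; \sE] \leq e^{O(n\log n)} \sup_{\sE}\,(\Pi\Psi)^{m-2}.
\end{equation}

We have $|\log W| \leq C(|v|+b)b$. Thus there is a relatively open neighborhood $\sU$ of $(0,0)$, independent of $n$, on which
\begin{equation}\label{eq:local}
|\log W| \leq b \leq \frac{1}{10}, \quad \text{and hence} \quad \Pi e^{|\log W|} \leq e^{-b-v^2}.
\end{equation}
Let $\sU_0 = \{b + v^2 \leq m^{-3/4}\}$. By \eqref{eq:laplace} with $\Psi = 1$ and the bound on $|\log W|$,
\begin{equation}\label{eq:typical}
\PP[\sU_0] = 1 - o(1), \qquad d\,|\log W| = O(m^{-1/8}) \text{ on } \sU_0.
\end{equation}

\subsection{Graphs without a large independent set}

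\begin{proof}[Proof of Theorem~\ref{thm:np}(a)]
We show that $\EE\exp(\frac{d+1}{4}|\log W|) = 1 + o(1)$. The set $\sU_0$ contributes $1 + o(1)$ by \eqref{eq:typical}. By \eqref{eq:laplace} and \eqref{eq:local}, the set $\sU \setminus \sU_0$ contributes at most $\exp(O(n\log n) - m^{1/4}) = o(1)$.

Outside $\sU$, Proposition~\ref{prop:landscape}(i) and compactness give $\Pi W \leq 1-c$. The continuous function $W_* - \Pi + b^2$ is positive except at $(0,0)$. So, by \eqref{eq:gap}, outside $\sU$ we also have
\[ W - \Pi \geq W_* - \Pi + \delta b^2 \geq \delta(W_* - \Pi + b^2) \geq c\delta. \]
Therefore $\Pi e^{|\log W|} \leq 1 - c\delta$ there, and the contribution is at most $\exp(O(n\log n) - c\delta m) = o(1)$.

By Proposition~\ref{prop:zerofree}, $F$ is zero-free and $\rho_F \geq -C\sqrt d \geq -Cn^{12}$. By Proposition~\ref{prop:tail}, $\rho_F(\omega) > 0$ for $|\omega| \geq 60d$. Each of the $n^{37}$ other summands of $\widehat F$ is zero-free. By \eqref{eq:rho} and \eqref{eq:additive}, each adds to $\rho_{\widehat F}$ a positive function that is at least $cn^{-24}$ on $|\omega| \leq 60d$. Together they add at least $cn^{13}$ there, so $\widehat F$ is admissible.

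By Proposition~\ref{prop:criterion}, $\widehat F(g)$ is a GGC. So are the gamma variable $\|g\|^2$ and, by Propositions~\ref{prop:radial} and~\ref{prop:criterion}, its square $\|g\|^4$. Bondesson's theorem now shows that $V(g)$ is a GGC, and Proposition~\ref{prop:transfer} completes the proof.
\end{proof}

\subsection{Graphs with a large independent set}

For a non-negative form $V$ and $s > 0$, let $\sV_V(s) = s^2(\log L_V)''(s)$. This is the variance of $sV$ under the Gaussian measure tilted by $e^{-sV}$. If $L_V$ has no zeros in the open right half-plane, then $-\log L_V$ is analytic there and has non-negative real part. Carath\'eodory's coefficient inequality on the disc of radius $s$ about $s$ then gives
\begin{equation}\label{eq:caratheodory}
\sV_V(s) \leq 4\log\frac{1}{L_V(s)}.
\end{equation}
We will violate this bound at a value of $s$ where two phases coexist.

\begin{proposition}\label{prop:coexist}
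If $\alpha(\sG) \geq k$, then there is $s \in (0,1]$ such that $\sV_F(s') \geq cn^{38}$ whenever $|\log(s'/s)| \leq 1/d$.
\end{proposition}

\begin{proof}
Put $s = 1/(8u^2)$ and $u = \varepsilon\sqrt a$, where $0 < \varepsilon \leq 2n^{-1/2}$. Under the tilt by $e^{-sF}$, the direction $g/\|g\|$ has density proportional to $J_u(W)$. For real $u' \geq 0$, \eqref{eq:ode} and Proposition~\ref{prop:radial} give $a/(u' + \sqrt{a+1}) \leq G_a(u') \leq \sqrt a$. So $G_a(u') = (1+o(1))\sqrt a$ uniformly for $0 \leq u' \leq Cu$, and
\begin{equation}\label{eq:tilt}
J_u(W) = W^{-d/4}\exp\left(-(1+o(1))\,\varepsilon a\,(W^{-1/2}-1)\right).
\end{equation}
The tilted conditional mean of $sF$ given the direction is
\begin{equation}\label{eq:mean}
\frac12\left(a - \frac{u}{\sqrt W}G_a\Big(\frac{u}{\sqrt W}\Big)\right) = \frac a2 - (1+o(1))\frac{\varepsilon a}{2\sqrt W}.
\end{equation}

Let $\sE_1 = \{W \geq 0.9\}$, $\sE_2 = \{W \leq 0.8\}$, and $\sE_3 = \{0.8 < W < 0.9\}$, and set $\mu_i = \EE[J_u(W); \sE_i]$. By \eqref{eq:local}, $\sU \subseteq \sE_1$ and $\Pi/W \leq 1$ on $\sU$. By Proposition~\ref{prop:landscape}(ii), $\Pi/W_* \leq 1-c$ on the compact set $\{W_* \geq \frac34\} \setminus \sU$. Hence, for large $n$, $\Pi/W \leq 1-c$ on $(\sE_1 \cup \sE_3) \setminus \sU$. We obtain
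\[ 1 - o(1) \leq \mu_1 \leq e^{O(n\log n + \varepsilon m)}, \qquad \mu_3 = o(1), \]
where the lower bound follows from \eqref{eq:lipschitz} and \eqref{eq:typical}, and the upper bounds from \eqref{eq:laplace} and \eqref{eq:tilt}.

First take $\varepsilon = n^{-1/2}$. Everywhere $\Pi/W \leq W_*/W = 1 + O(1/n)$, so
\[ \mu_2 \leq \exp\big(O(m/n) - cm/\sqrt n\big) < \mu_1. \]

Next take $\varepsilon = n^{-5}$. Fix an interior point $(b_*,v_*)$ with $\Pi = W_*$, and let $\xi_*$ minimize $H$ on the sphere. By \eqref{eq:gap}, $W \leq \Pi - \delta b_*^2$ at $(b_*,v_*,\xi_*)$. Both $W$ and $\Pi$ are $C$-Lipschitz near this point, since $|Q(\xi) - Q(\xi')| \leq 2\sum_i|\xi_i^2 - \xi_i'^2| \leq 4\|\xi - \xi'\|$ for unit vectors. So $\Pi/W \geq 1 + c\delta$ on a neighborhood of radius $c\delta$, and this neighborhood lies in $\sE_2$. Its measure, under the product of Lebesgue measure in $(b,v)$ and the law of $\xi$, is at least $e^{-O(n\log n)}$. By \eqref{eq:density} and \eqref{eq:tilt},
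\[ \mu_2 \geq \exp\big(cmn^{-4} - O(n\log n + mn^{-5})\big) > \mu_1. \]

By continuity, $\mu_1 = \mu_2$ for some $\varepsilon \in [n^{-5}, n^{-1/2}]$. The corresponding $s$ is at most $1$, and at this $s$ each of $\sE_1$ and $\sE_2$ has tilted probability $\frac12 - o(1)$. By \eqref{eq:lipschitz}, replacing $s$ by $s'$ changes these probabilities by bounded factors. By \eqref{eq:mean}, the conditional means on $\sE_1$ and on $\sE_2$ are separated by at least $c\varepsilon a \geq cn^{19}$. The law of total variance gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}(b)]
Write $V(g) = \widehat F(g)Y$, where the independent factor $Y$ is $X$ or $X^2$ evaluated on Gaussian vectors. Let $\widehat d \leq 2n^{37}$ be the number of variables of $\widehat F$. For Gaussian $w \in \RR^M$ and $1 \leq |t| \leq M/4$,
\[ \EE\left(\frac{\|w\|^2}{M}\right)^t = \left(\frac2M\right)^t \frac{\Gamma(M/2+t)}{\Gamma(M/2)} = e^{O(t^2/M)}. \]
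Since $\widehat d^{\,2}/M \to 0$, both $Y^{\widehat d}$ and $Y^{-\widehat d}$ tend to $1$ in $L^2$.

Let $s$ be given by Proposition~\ref{prop:coexist}. By \eqref{eq:lipschitz} in dimension $\widehat d$, the ratio $L_{\widehat F}(sY)/L_{\widehat F}(s)$ lies between these two powers of $Y$, so it tends to $1$ in $L^1$. It follows that $L_V(s) = (1+o(1))L_{\widehat F}(s)$. It also follows that $|\log Y| \leq 1/d$ with probability $1 - o(1)$ under the tilt by $e^{-sV}$. The tilted conditional variance of $sV$ given $Y$ is $\sV_{\widehat F}(sY) \geq \sV_F(sY)$. Therefore
\[ \sV_V(s) \geq cn^{38}. \]

On the other hand, $\widehat F \leq 1$ on a ball of radius $n^{-C}$, and $s \leq 1$. So $\log(1/L_V(s)) = O(\widehat d\log n) = O(n^{37}\log n)$. Thus \eqref{eq:caratheodory} fails for large $n$, and $L_V$ has a zero with positive real part. By Proposition~\ref{prop:transfer}, $R_T$ has a non-real pole. For $p \in \{3,4\}$, Proposition~\ref{prop:unique} then rules out \eqref{eq:moments}.
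\end{proof}

\begin{remark}[Infinite divisibility]
GGCs are infinitely divisible, and the Laplace transform of a non-negative infinitely divisible random variable has no zeros with $\Re s > 0$. So the case $p = 4$ also shows that it is coNP-hard to decide whether a positive definite quartic form in independent standard Gaussians is infinitely divisible. Quadratic forms always are.
\end{remark}

\section{Construction from permanents: Proof of Theorem~\ref{thm:sharp}}

By Proposition~\ref{prop:criterion}, an oracle for the existence of $\gamma_T$ decides the admissibility of any positive definite quartic form given as a non-negative rational combination of squares. We use forms near the boundary of the admissible set as a balance, which compares the functions $\rho_{F_+}$ and $\rho_{F_-}$ of two other forms to exponential precision. Recovering a count from a sign by bisection is a familiar technique; see \cite{Aaronson,GJ}. We first build the balance.

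\begin{proposition}\label{prop:segment}
There are positive definite quartic forms $S_0$ and $S_1$, each a non-negative rational combination of squares of integral quadratic forms, such that $S_0$ is admissible, $S_1$ is not, and $S_\lambda = (1-\lambda)S_0 + \lambda S_1$ is zero-free for all $\lambda \in [0,1]$.
\end{proposition}

\begin{proof}
Among positive definite forms in a fixed dimension, being zero-free is an open condition by \eqref{eq:infinity}. We claim that being admissible is equivalent to the closed condition that $\Re(\overline{\Phi_F}\Phi_F') \leq 0$ on $\HH$. Indeed, if $F$ is admissible, then $\Re G_F \geq 0$ on $\HH$ by the maximum principle. Conversely, the condition says that $|\Phi_F|$ is non-increasing along horizontal rays in $\HH$. A zero in $\HH$ would then force the entire function $\Phi_F$ to vanish identically. So $F$ is zero-free, and $\rho_F \geq 0$.

Take one of the forms $\widehat F$ from case (b) of Theorem~\ref{thm:np} with $p = 4$; it is not admissible. Consider the segment from $\|x\|^4$, which is admissible, to $\widehat F$. Its maximal admissible initial piece is closed and is not the whole segment. A slightly longer initial piece is still zero-free, and contains a non-empty open set of inadmissible forms. Let $S_0 = \|x\|^4$, and let $S_1$ be one of these forms with a rational parameter.
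\end{proof}

We fix these forms once and for all. By Proposition~\ref{prop:tail}, there is $\omega_1$ such that $\rho_{S_\lambda}(\omega) > 0$ for all $\lambda \in [0,1]$ and $|\omega| \geq \omega_1$. By compactness, $\rho_{S_\lambda}(\omega)$ is Lipschitz in $\lambda$, uniformly over $|\omega| \leq \omega_1$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Computing the permanent of a $0/1$ matrix $A$ is \#P-hard \cite{Valiant}. We first reduce this to finding the sign of a non-zero permanent of an integer matrix. Using a bipartite matching algorithm, we either find that $\per A = 0$ or permute $A$ to have unit diagonal. The minor obtained by deleting the first row and column then has permanent $P \geq 1$, which we compute recursively. Subtracting $(j+\frac12)/P$ from $A_{11}$ and multiplying the first row by $2P$ gives an integer matrix with permanent $2P(\per A - j - \frac12) \neq 0$. Bisection over integers $j$ now finds $\per A$.

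So, let $A$ be a $k \times k$ integer matrix with $\per A \neq 0$. Appending an identity block, we may assume that $k \geq 4$ is even. For $x, y \in \RR^k$, with $y_{k+1} = y_1$, define
\[ h_\pm(x,y) = \pm\, y_1y_2\,x_1(Ax)_1 + \sum_{i=2}^k y_iy_{i+1}\,x_i(Ax)_i. \]
For Gaussian $y$, the monomial $\prod_i (y_iy_{i+1})^{e_i}$ has non-zero expectation only if all $e_i$ have the same parity. Thus the Gaussian moments of $h_+$ and $h_-$ agree below order $k$. At order $k$ they differ by
\[ 2\,k!\;\EE\prod_{i=1}^k g_i(Ag)_i = 2\,k!\,\per A. \]
The equality holds because, in Wick's formula, each $g_i$ must be paired with some $(Ag)_j$. Dividing by the moments of $\|g\|^4$ in $\RR^{2k}$, the moments of $h_\pm$ on the unit sphere also agree below order $k$. At order $k$ they differ by a number $\Delta$ that has the sign of $\per A$ and satisfies $|\Delta| \geq (6k)^{-2k}$.

Let $B = \sum_{i,j}|A_{ij}|$, so that $|h_\pm| \leq B$ on the sphere, and put
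\[ F_\pm = (\|x\|^2 + \|y\|^2)^2 + \varepsilon h_\pm, \qquad \varepsilon = (2B)^{-Ck^2}, \]
where $C$ is a large integer constant. By Proposition~\ref{prop:zerofree}, $F_+$ and $F_-$ are admissible, and $\rho_{F_\pm}$ and their derivatives are $O(k)$. The forms $F_\pm$ are also explicit non-negative combinations of squares. Indeed, the first term contains the square of every quadratic monomial with weight at least $1$, we have $\pm 2qq' = (q \pm q')^2 - q^2 - q'^2$ for monomials $q$ and $q'$, and $\varepsilon B \leq 1$.

Let $W_\pm$ be the value of $F_\pm$ at a uniformly random unit vector. By \eqref{eq:GF} with $a = k$,
\[ \rho_{F_\pm}(0) = G_k(0)\,\frac{\EE W_\pm^{-(k+1)/2}}{\EE W_\pm^{-k/2}}. \]
For $0 < t \leq k$, the binomial series gives $\EE W_\pm^{-t} = 1 + O(kB\varepsilon)$ and
\[ \EE W_+^{-t} - \EE W_-^{-t} = \varepsilon^k\left[\binom{-t}{k}\Delta + O\big((2B)^{O(k)}\varepsilon\big)\right]. \]
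Consequently,
\[ \rho_{F_+}(0) - \rho_{F_-}(0) = G_k(0)\,\varepsilon^k\left[\left(\binom{-(k+1)/2}{k} - \binom{-k/2}{k}\right)\Delta + O\big((2B)^{O(k)}\varepsilon\big)\right]. \]
Since $k$ is even, $\binom{-t}{k} = t(t+1)\cdots(t+k-1)/k!$, so the difference of binomial coefficients is at least $1/k$. Also $G_k(0) \geq 1$ by \eqref{eq:rho}. So, for large $C$, the difference $\rho_{F_+}(0) - \rho_{F_-}(0)$ has the sign of $\per A$ and magnitude at least $2\eta$, where $\eta = \varepsilon^{k+1}$.

Let $K = C'k/\eta$ for a large integer constant $C'$. The bounds on $\rho_{F_\pm}$ and their derivatives give $K^{-1}\sup\rho_{F_\pm} < -\min\rho_{S_1}$ and
\begin{equation}\label{eq:compare}
\operatorname{sgn}(\per A)\big(\rho_{F_+}(\omega/K) - \rho_{F_-}(\omega/K)\big) \geq \eta \quad \text{for } |\omega| \leq \omega_1.
\end{equation}
Define
\[ \beta_\pm(\lambda) = \min_{|\omega| \leq \omega_1}\big(\rho_{S_\lambda}(\omega) + K^{-1}\rho_{F_\pm}(\omega/K)\big). \]
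The form $S_\lambda \oplus K^2F_\pm$ is zero-free, and its function $\rho$ is positive for $|\omega| \geq \omega_1$. By \eqref{eq:additive}, it is admissible exactly when $\beta_\pm(\lambda) \geq 0$. So the oracle decides these two inequalities for rational $\lambda$.

We have $\beta_-(0) \geq 0 > \beta_-(1)$, and $\beta_-$ is Lipschitz with a constant independent of $A$. Hence $O(\log(K/\eta))$ steps of bisection find a dyadic $\lambda$ with $|\beta_-(\lambda)| < \eta/K$. By \eqref{eq:compare}, $\beta_+(\lambda) > 0$ if $\per A > 0$, and $\beta_+(\lambda) < 0$ if $\per A < 0$. One more query therefore gives the sign of $\per A$. All numbers involved have $O(k^3\log(2B))$ binary digits, so the reduction runs in polynomial time.
\end{proof}

\end{document}
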